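# A Short Complexity Proof for Projection Robust Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the complexity theorem for Riemannian gradient ascent with Sinkhorn iteration on projection robust unbalanced optimal transport. For the outer loop, freezing the dual potentials reduces the ascent estimate to a scalar inequality. For the inner loop, the log-sum inequality shows that a divergence between consecutive plans contracts. Both halves of the theorem follow with the original step size, iteration counts and constants. The accuracy of the inner solver, which the original proof assumes, is derived along the way.

## 1 Introduction

Unbalanced optimal transport (UOT) compares measures of different masses by charging a penalty for violating the marginals. Projection robust transport (Paty and Cuturi, 2019) compares high-dimensional measures in the subspace where they differ most. Anonymous (n.d.), called the source paper below, combines the two in the projection robust UOT (PRUOT) model. Its main result, Theorem 4.1, bounds the outer and inner iterations of Riemannian gradient ascent with Sinkhorn (RGAS).

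The only proof of that theorem known to us has two parts. The outer part follows Lin et al. (2020). It passes from Danskin's theorem and strong convexity to Lipschitz continuity of the optimal plan, then to Lipschitz continuity of the gradient, and finally to ascent. The inner part is quoted from Pham et al. (2020), who bound the optimal potentials, prove convergence to them, and transfer the estimate to the primal problem. The outer part also assumes an $\ell_1$ accuracy that the prescribed number of Sinkhorn steps is not shown to deliver.

Several of our ingredients come from earlier work. Moving the subspace with the potentials held fixed is the idea of Huang et al. (2021) for balanced transport, developed further by Jiang and Liu (2023). The rate $\tau/(\tau+\eta)$ for unbalanced Sinkhorn is known for the potentials (Chizat et al., 2018; Séjourné et al., 2019; Pham et al., 2020). In the balanced case, monotonicity of the marginal errors by data processing is classical; see Ghosal and Nutz (2022). Our mass bound and final entropy comparison are condensed from Pham et al. (2020).

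This note contributes the following.

- We prove the outer bound from weak duality and $e^{-s}\le 1-s+s^2$ for $|s|\le1$. No strong convexity modulus and no regularity of the optimal plan are needed.
- We prove the inner bound by contracting one divergence, which controls both the $\ell_1$ error and the duality gap. No bound on the potentials is needed. We have not seen this contraction elsewhere.
- The resulting constant does not depend on the cost matrix. This lets us show that the prescribed inner count delivers the accuracy required by the outer loop.

Section 2 fixes the model and the notation. Section 3 states the algorithm and the theorem, and Section 4 concludes. The proofs are in Section 5, after the references.

## 2 Projection Robust UOT

In this section, we recall the problem, the geometry and the constants.

### 2.1 The Model

Let $n\ge2$ and $1\le k<d$. The points $x_i,y_j\in\mathbb R^d$ carry positive weights $\mathbf r,\mathbf c\in\mathbb R^n$ of total masses $\alpha,\beta$. Put $z_{ij}=x_i-y_j$ and $C_{ij}=\|z_{ij}\|^2$, and assume $C\neq0$. For $U$ in the Stiefel manifold $\mathcal M=\{U\in\mathbb R^{d\times k}:U^TU=I\}$ and $\pi\in\mathbb R_+^{n\times n}$, define

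$$f(\pi,U)=\sum_{i,j}\pi_{ij}\|U^Tz_{ij}\|^2+\tau\mathbf{KL}(\pi\mathbf 1\|\mathbf r)+\tau\mathbf{KL}(\pi^T\mathbf 1\|\mathbf c),$$

$$g(\pi,U)=f(\pi,U)-\eta H(\pi),\qquad f_{\tau,\eta}(U)=\min_{\pi\ge0}g(\pi,U).$$

Here $\tau,\eta>0$, $\mathbf{KL}(p\|q)=\sum(p\log(p/q)-p+q)\ge0$, and $H(\pi)=\sum(\pi-\pi\log\pi)$. Scalar operations on arrays, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, are entrywise.

Both objectives are continuous, convex and coercive in $\pi$. The function $g(\cdot,U)$ is strictly convex, and its minimizer is denoted by $\pi^*(U)$. The PRUOT problem is $\max_U\min_\pi f(\pi,U)$.

### 2.2 Basics of Riemannian Optimization

Let $V_\pi=\sum_{i,j}\pi_{ij}z_{ij}z_{ij}^T$. Projecting $\nabla_Uf=2V_\pi U$ onto the tangent space gives

$$G(\pi,U):=\mathrm{grad}_Uf(\pi,U)=2(I-UU^T)V_\pi U.$$

As in the source paper, $L_1$ and $L_2$ are constants of the retraction (Boumal et al., 2019). For all $U\in\mathcal M$ and all tangent vectors $\zeta$ at $U$,

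$$\|\mathrm{Retr}_U(\zeta)-U\|_F\le L_1\|\zeta\|_F,\qquad \|\mathrm{Retr}_U(\zeta)-U-\zeta\|_F\le L_2\|\zeta\|_F^2. \tag{1}$$

Letting $\zeta\to0$ shows that $L_1\ge1$.

**Definition 2.1** *A pair $(\pi,U)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|G(\pi,U)\|_F\le\epsilon_1$ and $f(\pi,U)-\min f(\cdot,U)\le\epsilon_2$.*

### 2.3 Quantities

We write $B=\|C\|_\infty$, $m=(\alpha+\beta)/2$ and $\ell=\log n$.

Table 1: The constants of the source paper.

| | |
|---|---|
| $S$ | $m+\frac12+\frac1{4\ell}$ |
| $D$ | $m(\log m+2\ell-1)+\ell+\frac52$ |
| $J$ | $\max\{S+D,\ 2\epsilon_2,\ 4\epsilon_2\ell/\tau,\ 8\epsilon_2m\ell/\tau\}$ |
| $\eta$ | $\epsilon_2/J$ |
| $R$ | $\max\{\Vert\log\mathbf r\Vert_\infty,\Vert\log\mathbf c\Vert_\infty\}+\max\{\ell,\ B/\eta-\ell\}$ |
| $N$ | $(\tau/\eta+1)\,[\log(8\eta R)+\log(\tau(\tau+1))+3\log(1/\eta)]$ |
| $K$ | $\frac{m}{1-\eta\ell/\tau}+\frac1{6\ell}$ |
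| $1/\gamma$ | $K\big((8L_1^2+16L_2)B+16\eta^{-1}L_1^2B^2\big)$ |

The source paper's Table 1 uses $K$ without defining it. The value above is the mass bound that its supplement calls $H$.

## 3 RGAS for Solving PRUOT

For $u,v\in\mathbb R^n$, let $\pi(u,v,U)_{ij}=\exp\big((u_i+v_j-\|U^Tz_{ij}\|^2)/\eta\big)$.

**Algorithm 1** UOT-SINKHORN at $U$

Start from $u^0=v^0=0$ and write $\pi^h=\pi(u^h,v^h,U)$. For $h=0,\dots,\lfloor N\rfloor$:

- if $h$ is even, set $u^{h+1}=\frac{\eta\tau}{\eta+\tau}\big[u^h/\eta+\log\mathbf r-\log(\pi^h\mathbf 1)\big]$ and $v^{h+1}=v^h$;
- if $h$ is odd, set $v^{h+1}=\frac{\eta\tau}{\eta+\tau}\big[v^h/\eta+\log\mathbf c-\log((\pi^h)^T\mathbf 1)\big]$ and $u^{h+1}=u^h$.

Return the last plan.

**Algorithm 2** RGAS-UOT

Fix $U_0\in\mathcal M$ and $\theta\in[\frac12,1]$. For $t=0,1,\dots$, let $\pi_{t+1}$ be the output of Algorithm 1 at $U_t$, and set

$$U_{t+1}=\mathrm{Retr}_{U_t}\big(\theta\gamma\,G(\pi_{t+1},U_t)\big).$$

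The source paper has $\theta=\frac12$ in its pseudocode and $\theta=1$ in its proof. We cover both.

**Theorem 3.1** *Let $\epsilon_1,\epsilon_2>0$ satisfy $25\epsilon_1^2>3\epsilon_2^2$, and let $\Delta_f=\max_{\mathcal M}f_{\tau,\eta}-f_{\tau,\eta}(U_0)$.*

*(a) For every $U\in\mathcal M$ and every integer $h\ge N$, the Sinkhorn iterate satisfies $f(\pi^h,U)-\min f(\cdot,U)\le\epsilon_2$.*

*(b) There is an index*

$$t\le\frac{100\Delta_f}{\gamma(25\epsilon_1^2-3\epsilon_2^2)}$$

*at which $G(\pi_{t+1},U_t)$, $G(\pi^*(U_t),U_t)$ and $G(\pi_{t+1},U_{t+1})$ all have Frobenius norm at most $\epsilon_1$. In particular, $(\pi_{t+1},U_t)$ is $(\epsilon_1,\epsilon_2)$-stationary.*

**Remark 3.1** This is Theorem 4.1 of the source paper, with $t$ counting the unsuccessful iterations, as in the proof given there. The three gradients cover its possible readings. The first is the one the algorithm computes. The second is $\mathrm{grad}f_{\tau,\eta}(U_t)$, which the original proof estimates. The third has equal indices, as in the printed statement. In (a), the source prints the difference with the opposite sign, which makes the inequality trivial. We prove the intended one.

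**Remark 3.2** We do not claim the variant in the source's supplement (its Theorem 7.1). That variant mentions the subdifferential of the unregularized value, which its proof never estimates. It also changes the step size, on the ground that $g$ is $(\eta+2\tau)$-strongly convex in $\ell_1$. This is false: for $n=2$, at $\pi=\frac14\mathbf 1\mathbf 1^T$, the second derivative along $X_{ij}=(-1)^{i+j}$ is only $\eta\|X\|_1^2$. Our $\gamma$ is the one specified by Theorem 4.1.

## 4 Conclusion

The complexity theorem for RGAS-UOT follows from a mass bound, a duality identity and a contraction between consecutive plans. It holds for the algorithm with its fixed inner count, without an additional stopping test.

## References

Anonymous. Projection robust optimal transport between unbalanced distributions. Manuscript, n.d.

N. Boumal, P.-A. Absil, and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. *IMA Journal of Numerical Analysis*, 39(1):1–33, 2019.

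L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 87, 2018. arXiv:1607.05816.

P. Ghosal and M. Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000, 2022.

M. Huang, S. Ma, and L. Lai. A Riemannian block coordinate descent method for computing the projection robust Wasserstein distance. In *ICML*, 2021. arXiv:2012.05199.

B. Jiang and Y.-F. Liu. A Riemannian exponential augmented Lagrangian method for computing the projection robust Wasserstein distance. In *NeurIPS*, 2023. arXiv:2211.13386.

T. Lin, C. Fan, N. Ho, M. Cuturi, and M. I. Jordan. Projection robust Wasserstein distance and Riemannian optimization. In *NeurIPS*, 2020. arXiv:2006.07458.

F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. In *ICML*, 2019.

K. Pham, K. Le, N. Ho, T. Pham, and H. Bui. On unbalanced optimal transport: An analysis of Sinkhorn algorithm. In *ICML*, 2020. arXiv:2002.03293.

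T. Séjourné, J. Feydy, F.-X. Vialard, A. Trouvé, and G. Peyré. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

## 5 Deferred Proofs

We use three further quantities:

$$\lambda=\frac\eta\tau,\qquad \rho=\frac1{1+\lambda},\qquad A=(1+\lambda)^2n^{2\lambda}(2m+\lambda).$$

We also record three bounds:

$$\lambda\ell\le\tfrac14\min\{1,\tfrac1{2m}\},\qquad \|V_X\|_F\le B\|X\|_1,\qquad H(\pi)\le1+2\ell\|\pi\|_1. \tag{2}$$

The first comes from the definition of $J$. The second is the triangle inequality and holds for every real matrix $X$. The third is $\mathbf{KL}(\pi\|n^{-2}\mathbf 1\mathbf 1^T)\ge0$.

**Lemma 5.1** *Every minimizer of $f(\cdot,U)$ has mass at most $m$, and $\|\pi^*(U)\|_1\le K$.*

**Proof:** Let $\pi$ minimize $f-\eta'H$, where $\eta'\in\{0,\eta\}$, and let $x=\|\pi\|_1$. The derivative along $s\mapsto s\pi$ vanishes at $s=1$, which reads

$$f(\pi,U)+2\tau(x-m)+\eta'(x-H(\pi))=0.$$

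Since $f\ge0$, (2) gives $2\tau(x-m)\le\eta'(1+2\ell x)$. For $\eta'=0$ this is $x\le m$. For $\eta'=\eta$ it gives $x\le(m+\lambda/2)/(1-\lambda\ell)\le K$. ■

**Lemma 5.2** *Let $\Psi(u,v,U)=\tau\langle\mathbf r,1-e^{-u/\tau}\rangle+\tau\langle\mathbf c,1-e^{-v/\tau}\rangle-\eta\|\pi(u,v,U)\|_1$. For every $\pi\ge0$,*

$$g(\pi,U)-\Psi(u,v,U)=\eta\mathbf{KL}(\pi\|\pi(u,v,U))+\tau\mathbf{KL}(\pi\mathbf 1\|\mathbf re^{-u/\tau})+\tau\mathbf{KL}(\pi^T\mathbf 1\|\mathbf ce^{-v/\tau}). \tag{3}$$

*Moreover, for $U,U'\in\mathcal M$ and $\delta_{ij}=\|U'^Tz_{ij}\|^2-\|U^Tz_{ij}\|^2$,*

$$f_{\tau,\eta}(U')-f_{\tau,\eta}(U)\ge\eta\langle\pi^*(U),1-e^{-\delta/\eta}\rangle. \tag{4}$$

**Proof:** Expand the right side of (3). The terms $\langle u,\pi\mathbf 1\rangle$ and $\langle v,\pi^T\mathbf 1\rangle$ cancel, leaving the left side. In particular, $f_{\tau,\eta}\ge\Psi(u,v,\cdot)$ for all $u,v$.

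The plan $\pi^*=\pi^*(U)$ is positive, because $s\log s$ has slope $-\infty$ at $0$. Its first-order condition says that $\pi^*=\pi(u,v,U)$ for

$$u=\tau\log\frac{\mathbf r}{\pi^*\mathbf 1},\qquad v=\tau\log\frac{\mathbf c}{\pi^{*T}\mathbf 1}.$$

With these choices the right side of (3) vanishes at $\pi^*$, so $f_{\tau,\eta}(U)=\Psi(u,v,U)$. Subtracting this from $f_{\tau,\eta}(U')\ge\Psi(u,v,U')$ gives (4). ■

The left side of (4) is at most $\langle\pi^*(U),\delta\rangle$, by testing with $\pi^*(U)$. The two bounds agree to first order, which justifies the identification $\mathrm{grad}f_{\tau,\eta}(U)=G(\pi^*(U),U)$ in Remark 3.1.

The next lemma handles the outer loop.

**Lemma 5.3** *Let $\pi\ge0$ satisfy*

$$\|\pi-\pi^*(U)\|_1\le\min\{K,\ \epsilon_2/(10B)\}. \tag{5}$$

*Put $G=G(\pi,U)$, $U'=\mathrm{Retr}_U(\theta\gamma G)$, $G^*=G(\pi^*(U),U)$ and $G'=G(\pi,U')$. Then*

$$Q:=\frac4\gamma\big(f_{\tau,\eta}(U')-f_{\tau,\eta}(U)\big)+\frac{3\epsilon_2^2}{25}\ \ge\ \max\{\|G\|_F^2,\|G^*\|_F^2,\|G'\|_F^2\}.$$

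**Proof:** Write $\pi^*=\pi^*(U)$, $\varepsilon=\epsilon_2/5$, $\zeta=\theta\gamma G$, $W=U'-U$ and $\mu=8KBL_1^2\gamma\in(0,1)$. By (2), (5) and Lemma 5.1,

$$\|V_\pi\|_F\le2KB,\qquad\|G\|_F\le4KB,\qquad\|G-G^*\|_F\le\varepsilon.$$

Since $\delta_{ij}=\langle(U+U')^Tz_{ij},W^Tz_{ij}\rangle$, we have

$$\delta_{ij}\ge2\langle U^Tz_{ij},W^Tz_{ij}\rangle,\qquad \|\delta\|_\infty\le2BL_1\|\zeta\|_F\le8KB^2L_1\gamma\le\eta.$$

Apply $1-e^{-s}\ge s-s^2$, valid for $|s|\le1$, in (4), and then use (1):

$$\begin{aligned}
f_{\tau,\eta}(U')-f_{\tau,\eta}(U)&\ge\langle2V_{\pi^*}U,W\rangle-K\|\delta\|_\infty^2/\eta\\
&\ge\langle G^*,\zeta\rangle-\big(2KBL_2+4KB^2L_1^2/\eta\big)\|\zeta\|_F^2.
\end{aligned}$$

The last coefficient is at most $(1-\mu)/(4\gamma)$. Hence

$$Q\ge4\theta\langle G^*,G\rangle-(1-\mu)\theta^2\|G\|_F^2+3\varepsilon^2. \tag{6}$$

Inserting $2\langle G^*,G\rangle\ge\|G^*\|_F^2+\|G\|_F^2-\varepsilon^2$ gives $Q\ge\|G^*\|_F^2$. This is already the estimate that the original proof aims at. The rest treats the other two readings in Remark 3.1.

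Inserting instead $\langle G^*,G\rangle\ge\|G\|_F^2-\varepsilon\|G\|_F$ and $4\theta\varepsilon\|G\|_F\le\frac43\theta^2\|G\|_F^2+3\varepsilon^2$ in (6) gives, for $\theta\in[\frac12,1]$,

$$Q\ge\big(4\theta-\tfrac73\theta^2+\mu\theta^2\big)\|G\|_F^2\ge\big(\tfrac43+\mu\theta^2\big)\|G\|_F^2. \tag{7}$$

For $G'$, we use

$$\|G(\pi,U)\|_F=\sqrt2\,\|V_\pi UU^T-UU^TV_\pi\|_F,\qquad \|U'U'^T-UU^T\|_F=\sqrt2\,\|(I-UU^T)W\|_F.$$

The eigenvalues of $V_\pi$ lie in $[0,2KB]$, so diagonalizing it shows that $\|V_\pi X-XV_\pi\|_F\le2KB\|X\|_F$ for all $X$. Therefore

$$\|G'\|_F\le\|G\|_F+4KB\|W\|_F\le(1+\mu\theta/2)\|G\|_F.$$

Finally, $(1+\mu\theta/2)^2\le1+\mu\theta^2+\mu(\theta-\frac34\theta^2)\le\frac43+\mu\theta^2$, and (7) applies. ■

We now turn to the inner loop.

**Lemma 5.4** *For every $U\in\mathcal M$ and $h\ge3$,*

$$\max\Big\{\|\pi^h-\pi^*(U)\|_1,\ \frac{g(\pi^h,U)-f_{\tau,\eta}(U)}\eta\Big\}\le\frac{A\rho^h}{e\lambda^2}.$$

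**Proof:** For positive arrays, define

$$\mathbf{KL}_+(p\|q)=\sum p\max\{0,\log(p/q)\},$$

$$E(p,q)=\mathbf{KL}_+(p\|q)+\mathbf{KL}_+(q\|p)=\sum\max\{p,q\}\,|\log(p/q)|.$$

The inequality $a\log(a/b)\ge a-b$ shows, entry by entry, that $E(p,q)$ dominates both $\|p-q\|_1$ and $\mathbf{KL}(p\|q)$. By the log-sum inequality, replacing two matrices by their row sums cannot increase $\mathbf{KL}_+$. It leaves $\mathbf{KL}_+$ unchanged if the matrices differ by a row scaling. The same holds for columns. Put $E_h=E(\pi^h,\pi^{h-1})$.

*Contraction.* Call $\mathbf re^{-u^h/\tau}$ and $\mathbf ce^{-v^h/\tau}$ the row and column targets. Let $p$ be the marginal of $\pi^h$ about to be updated, and let $q$ be its target. The update multiplies the rows or columns by $(q/p)^\rho$. The new marginal and the new target then both equal

$$p'=p^{1-\rho}q^\rho.$$

Since the updates alternate, for $h\ge2$ the target $q$ is the corresponding marginal of $\pi^{h-1}$. Now $p'$ lies between $p$ and $q$, and $\log(p'/p)=\rho\log(q/p)$. Hence

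$$E_{h+1}=E(p',p)\le\rho E(p,q)\le\rho E_h\qquad(h\ge2). \tag{8}$$

At $(\pi^h,u^h,v^h)$, the only term on the right of (3) that can be nonzero is $\tau\mathbf{KL}(p\|q)$. Thus

$$g(\pi^h,U)-f_{\tau,\eta}(U)\le\tau E_h=\eta E_h/\lambda.$$

By (8) the plans converge, and by the last display their limit is $\pi^*(U)$. Summing the increments gives

$$\|\pi^h-\pi^*(U)\|_1\le\sum_{j\ge1}\rho^jE_h=E_h/\lambda.$$

*Starting value.* In every step, $p'\log(p'/p)=\lambda^{-1}p'\log(q/p')\le q/(e\lambda)$ entrywise. The targets at $h=1$ and $h=2$ have masses $\beta$ and $\|\pi^1\|_1$. Also, at $h=2$,

$$\mathbf{KL}_+(\pi^2\|\pi^3)=\rho\,\mathbf{KL}_+(p\|q)\le\rho\,\mathbf{KL}_+(\pi^2\|\pi^1).$$

Consequently,

$$E_3\le\mathbf{KL}_+(\pi^3\|\pi^2)+\rho\,\mathbf{KL}_+(\pi^2\|\pi^1)\le\frac{\|\pi^1\|_1+\rho\beta}{e\lambda}.$$

The entries of $\pi^0$ are at most $1$, so the weighted AM–GM inequality and $1-\rho=\rho\lambda$ give

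$$\|\pi^1\|_1\le n^{2(1-\rho)}\sum_i(1/n)^{1-\rho}r_i^\rho\le\rho\,n^{2\lambda}(\lambda+\alpha).$$

Thus $E_3\le\rho^3A/(e\lambda)$, and (8) gives $E_h\le\rho^hA/(e\lambda)$. ■

It remains to substitute the constants of Table 1.

**Proof of Theorem 3.1:** We first check that

$$A\le2m+3.3\le J. \tag{9}$$

Let $\omega=\min\{1,1/(2m)\}$. By (2) and $\ell\ge\log2$, we have $\lambda\le0.37\omega$. Convexity in $\omega\in[0,1]$ then gives

$$(1+\lambda)^2n^{2\lambda}\le(1+0.37\omega)^2e^{\omega/2}\le1+2.1\omega.$$

So $A\le(1+2.1\omega)(2m+0.37)\le2m+3.3$. On the other side,

$$J\ge S+D=m\log(n^2m)+\ell+\tfrac1{4\ell}+3\ge m\log(4m)+4\ge2m-\tfrac e4+4,$$

which proves (9).

Next, $N\ge(1-\rho)^{-1}\log(8R/\lambda^2)\ge3$. For $h\ge N$ we therefore have $\rho^h\le e^{-(1-\rho)h}\le\lambda^2/(8R)$, and Lemma 5.4 yields

$$\|\pi^h-\pi^*(U)\|_1\le\frac A{20R},\qquad g(\pi^h,U)-f_{\tau,\eta}(U)\le\frac{\eta A}{20R}. \tag{10}$$

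(a) Let $\hat\pi$ minimize $f(\cdot,U)$. Its mass, and hence each entry, is at most $m$. Thus

$$-H(\hat\pi)\le\|\hat\pi\|_1(\log m-1)\le\max\{0,m\log m-m\}\le m\log m-m+1.$$

By (2), $2\ell K\le2\ell m+(\ell+1)/3$. Using (2), (10) and $R\ge\ell\ge\frac12$, we obtain

$$\begin{aligned}
\frac{f(\pi^h,U)-f(\hat\pi,U)}\eta&\le\frac A{20\ell}+H(\pi^h)-H(\hat\pi)\\
&\le\frac A{10}+\Big(1+2\ell K+\frac A{10}\Big)+(m\log m-m+1)\\
&\le\frac A5-\frac16+D.
\end{aligned}$$

By (9), this is at most $S+D\le J$. Since $\eta J=\epsilon_2$, part (a) follows.

(b) We have $R\ge\max\{\ell,B/\eta-\ell\}\ge B/(2\eta)$. So (9) gives

$$\frac A{20R}\le\frac{\eta J}{10B}=\frac{\epsilon_2}{10B},\qquad \frac A{20R}\le\frac{2m+3.3}{20\ell}\le m+\frac1{6\ell}\le K.$$

By (10), every outer iteration satisfies (5). By Lemma 5.3, an iteration at which one of the three gradients has norm above $\epsilon_1$ raises $f_{\tau,\eta}$ by more than $\gamma(25\epsilon_1^2-3\epsilon_2^2)/100$. If iterations $0,\dots,t-1$ are all of this kind, then

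$$t\cdot\frac{\gamma(25\epsilon_1^2-3\epsilon_2^2)}{100}\le f_{\tau,\eta}(U_t)-f_{\tau,\eta}(U_0)\le\Delta_f.$$

Hence a first successful index exists and obeys the stated bound. ■

**Remark 5.1** Suppose one assumes, as the original proof does, an inner solver with $\|\pi_{t+1}-\pi^*(U_t)\|_1\le\epsilon_2/(10B)$. Then the outer bound for $\mathrm{grad}f_{\tau,\eta}$ needs only Lemmas 5.1 and 5.2 and inequality (6). Indeed, (5) holds if $\epsilon_2\le10KB$, and otherwise $\|\mathrm{grad}f_{\tau,\eta}(U_0)\|_F\le2KB<\epsilon_2/5<\epsilon_1$.
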